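\documentclass[envcountsect,envcountsame,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\BUN}{\mathsf{BUN}}
\newcommand{\DESC}{\mathsf{DESCEND}}
\newcommand{\trim}{\mathsf{trim}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Budget Feasible Mechanisms from Approximate Blackboxes\\ with Additive Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A buyer with a budget and additive values wants to procure a common independent set of several matroids, whose elements are sellers with private costs. The buyer has a deterministic blackbox that finds an $\alpha$-approximate maximum-weight independent set when there is no budget. Known reductions turn it into a truthful budget feasible mechanism with ratio $3\alpha+1$ or $2\alpha+2$, or $2\alpha+1$ with randomization. We ask how much of this loss is due to incentives. Suppose that the blackbox can be run after deleting elements and contracting at most two, as any algorithm for $k$-matroid intersection can. For $\alpha\ge 13$ we give a deterministic, individually rational, truthful and budget feasible mechanism with ratio $\alpha+1$ that makes polynomially many calls. This is optimal when the number of matroids is unrestricted: for every fixed $\alpha\geq 1$ and $\varepsilon>0$, ratio $\alpha+1-\varepsilon$ requires exponentially many calls, even for a randomized algorithm that knows the costs. For every $\alpha\ge1$ we also obtain ratio $\max\{4,\alpha+2\}$, and ratio $\alpha+3$ without contractions.
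\end{abstract}

\section{Introduction}
In a procurement auction a buyer purchases objects from sellers who alone know their costs. Singer~\cite{Singer} introduced \emph{budget feasible mechanisms}, in which reporting the true cost is a dominant strategy and the total payment stays within a given budget. Leonardi, Monaco, Sankowski and Zhang~\cite{LMSZ} studied the case where values are additive and the purchase has to be independent in one or several matroids. With three or more matroids, finding a maximum-weight common independent set is NP-hard even without a budget. They therefore assumed a blackbox with approximation ratio $\alpha$ for that problem, and built from it a mechanism with ratio $3\alpha+1$.

Such a reduction faces three obstacles: the blackbox is inexact, it knows nothing about the budget, and the sellers are strategic. The first two are present even if the costs are public. It is natural to ask what the third adds to them. \emph{What is the best ratio that a mechanism can extract from an $\alpha$-approximate blackbox, and is it worse than what an algorithm that knows the costs can extract?} For an exact blackbox, incentives do cost something. An algorithm can reach $2+\varepsilon$~\cite{KST}, while no deterministic mechanism beats $1+\sqrt2$~\cite{CGL}. One might expect the gap to widen for an inexact blackbox, which need not be monotone in any sense. We show that it disappears once $\alpha\ge13$.

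\medskip\noindent{\bf Our Results.}
All our mechanisms are deterministic, individually rational, truthful and budget feasible, and they run in polynomial time given a deterministic blackbox. In Section~\ref{sec:main} we obtain ratio $\alpha+1$ for every $\alpha\ge13$. The blackbox is called on instances obtained by deleting elements and contracting at most two. For the intersection of $k$ matroids this is no extra assumption, since these instances are again intersections of $k$ matroids.

In Section~\ref{sec:all} we treat all $\alpha\ge1$. We obtain ratio $\max\{4,\alpha+2\}$ with the same access, and ratio $\alpha+3$ with deletions only, which is the access used in~\cite{ABM,LMSZ}. Section~\ref{sec:app} gives applications, including ratio $4+\varepsilon$ for three matroids.

In Section~\ref{sec:lower} we show that, when the number of matroids is unrestricted, ratio $\alpha+1-\varepsilon$ requires exponentially many calls. This holds even with public costs, randomization, and arbitrary contractions and weights in the calls. So the optimal blackbox ratio is exactly $\alpha+1$ for $\alpha\ge13$, with or without incentives. For $2\le\alpha<13$ we only place it between $\alpha+1$ and $\alpha+2$, and for $\alpha=1$ we do not improve the known mechanisms.

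\medskip\noindent{\bf Related Work.}
The best previous reductions that we know of are due to Amanatidis, Birmpas and Markakis~\cite{ABM}. They apply to all independence systems, use deletions only, and have ratios $2\alpha+2$ (deterministic) and $2\alpha+1$ (randomized). Our deterministic ratios are below the first for all $\alpha>1$, and below the second for all $\alpha>3/2$.

For additive values without a feasibility constraint, Chen, Gravin and Lu~\cite{CGL} proved the lower bounds $1+\sqrt2$ (deterministic) and $2$ (randomized), and Gravin, Jin, Lu and Zhang~\cite{GJLZ} gave the upper bounds $3$ and $2$. For monotone submodular values, Han and Lu~\cite{HL} recently obtained $3.796$ deterministically. Amanatidis, Kleer and Sch\"afer~\cite{AKS} gave randomized $O(p)$-approximations for submodular values on $p$-systems. Our objective can also be viewed as an XOS valuation~\cite{ABM}, but the mechanism of Bei et al.~\cite{BCGL} for that class needs exact demand queries.

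Without incentives, Kulik, Shachnai and Tamir~\cite{KST} obtained ratio $\alpha+1+\varepsilon$ by Lagrangian relaxation. They also showed that combining the two Lagrangian solutions cannot do better than $\alpha+1$. Our lower bound applies to all algorithms. It plants a hidden set, as does the lower bound of $2$ of Badanidiyuru, Dobzinski and Oren~\cite{BDO} for XOS maximization with exact demand queries.

Our mechanisms are descending clock auctions~\cite{MS}, and they borrow several ideas. Lowering a common price per unit of weight while re-running the blackbox is the method of~\cite{ABM,LMSZ}. Measuring a set by its weight without its heaviest element comes from the pruning rule of~\cite{GJLZ}. Guessing the two heaviest elements of the optimum is a standard device, used for instance in~\cite{KST}. Holding one solution aside while pricing other sellers appears in the clock auctions of Balkanski et al.~\cite{BGGST}.

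\section{Preliminaries}
\paragraph{Independence Systems.}
An independence system is a pair $(E,\I)$, where $E$ is finite and $\I\subseteq2^E$ is nonempty and closed under taking subsets. The members of $\I$ are called independent. These systems are exactly the intersections of finitely many matroids: use one matroid to forbid each minimal dependent set. We assume that all singletons are independent.

\paragraph{Budget Feasible Mechanisms.}
Each element $e$ has a public weight $w_e>0$ and a private cost $c_e\geq 0$, and it declares a cost $d_e\geq 0$. For a vector $x$ we write $x(T)=\sum_{e\in T}x_e$. We scale the budget to $1$. A mechanism selects an independent set of winners and pays only them. It is \emph{individually rational} if each winner $e$ is paid at least $d_e$, and \emph{budget feasible} if the payments sum to at most $1$. It is \emph{truthful} if declaring $c_e$ always maximizes the utility of $e$, which is its payment minus $c_e$ if it wins and $0$ otherwise.

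Elements that declare more than $1$ are discarded at the outset. Since no payment exceeds $1$, this does not affect truthfulness, and we assume $d_e\le1$ and $E\neq\emptyset$. A set $O$ is \emph{feasible} if $O\in\I$ and $d(O)\le1$. A mechanism is \emph{$\rho$-competitive}, or has ratio $\rho$, if its winners weigh at least $w(O)/\rho$ for every feasible $O$.

\paragraph{The Blackbox.}
For $C\in\I$ and $X\subseteq E\setminus C$, the deterministic blackbox returns a set $\APX(C,X)\subseteq X$ such that $C\cup\APX(C,X)\in\I$ and
\[
\alpha\cdot w(\APX(C,X))\ \ge\ \max\{w(J): J\subseteq X,\ C\cup J\in\I\}.
\]
The number $\alpha\geq1$ is known. We say that the call \emph{contracts} $C$. Our mechanisms only use $|C|\le2$. The call $\APX(\{g\},\{h\})$ tests whether the pair $\{g,h\}$ is independent.

\paragraph{Descending Auctions.}
We maintain a set $A$ of \emph{active} elements and prices $p_e$, starting from $A=E$ and $p_e=1$. They change through two operations.
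\begin{itemize}
\item \emph{Offer $x>0$ to $e\in A$.} Set $p_e=\min\{p_e,x\}$. If $d_e>x$, then $e$ leaves $A$.
\item \emph{Push a variable $t$ toward $t'>t$ on $X\subseteq A$.} Each $e\in X$ is given a continuous, strictly decreasing, nonnegative function $\pi_e$ with $p_e\le\pi_e(t)$. If $d_e\le\pi_e(t')$ for all $e\in X$, set $t=t'$. Otherwise each $e\in X$ with $d_e>\pi_e(t')$ has a unique $t_e\in[t,t')$ with $\pi_e(t_e)=d_e$. The element with the smallest $t_e$ leaves $A$, with ties broken in a fixed order, and $t$ is set to that $t_e$. In both cases we then set $p_e=\min\{p_e,\pi_e(t)\}$ for all $e\in X$.
\end{itemize}
For $\pi_e(t)=w_e/t$ we allow $t'=\infty$, with $\pi_e(\infty)=0$. Each operation removes at most one element, and every active element always has $d_e\le p_e$. A \emph{descending auction} is a deterministic mechanism that uses the declared costs only through these operations, selects a subset of $A$, and pays each winner its final price.

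\paragraph{Notation.}
Let $[j]=\{1,\dots,j\}$. We number the elements so that $E=[n]$ and $w_1\le\dots\le w_n$, with ties broken in a fixed order, and we put $\tau=n$. A \emph{prefix} of a set consists of its $j$ highest-numbered elements, for some $j$. For $0<x\le w(T)$, let $\trim(T,x)$ be the shortest prefix of $T$ of weight at least $x$. If $\mu$ is the smallest weight in this prefix, then
\begin{equation}\label{eq:trim}
x\le w(\trim(T,x))<x+\mu .
\end{equation}
The \emph{robust weight} of $T$ is $r(T)=w(T)-\max_{e\in T}w_e$, with $r(\emptyset)=0$. After losing any one element, $T$ still weighs at least $r(T)$.

We use the blackbox through two constructions. For $X\subseteq E$, the family $\F(X)$ consists of $\emptyset$ and the independent sets
\[
C\cup\APX(C,\,X\cap[\min C-1])\qquad\text{for } C\subseteq X,\ C\in\I,\ 1\le|C|\le2 .
\]
For $X\subseteq[g-1]$, the \emph{bundle} $\BUN(g,X)$ is a set of largest robust weight among $\emptyset$ and the sets
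\[
\{h\}\cup\APX(\{g,h\},\,X\cap[h-1])\qquad\text{for } h\in X,\ \{g,h\}\in\I .
\]
Note that $\{g\}\cup\BUN(g,X)$ is independent.

\section{An Optimal Mechanism for $\alpha\ge13$}\label{sec:main}
We start with the ideas behind the mechanism. Suppose that we hold a solution of weight $V$, that everybody has been offered $1/V$ per unit of weight, and that the blackbox finds nothing heavier than $V$ among those who accept. The elements of the optimum that refused weigh at most $V$, and the others weigh at most $\alpha V$. This would give ratio $\alpha+1$. But elements are indivisible, and lowering a price may drive away an element of the solution that we hold. Each of these effects costs a multiple of the weight of one element.

Contraction can pay for these losses. If we contract an element $g$ of the optimum, its weight is counted once instead of $\alpha$ times. The saving of $(\alpha-1)w_g$ covers the losses caused by elements no heavier than $g$. Stage~1 therefore admits the elements one at a time, from light to heavy, and maintains a solution $S$ that is competitive for the elements admitted so far. A newcomer $g$ is offered the full price $w_g/V$, so that its refusal causes no extra loss. If $g$ enters the solution, it becomes the \emph{leader} $\ell$. Its price is then frozen until we have a solution that would survive its departure.

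This works as long as $g$ leaves a constant fraction of the budget to the others. Stage~2 deals with the remaining, heavy elements. It lowers the prices of the light elements outside $S$, and approaches a heavy element only when its bundle is about to become too small. An acceptance gives a solution of weight at least $1.3V$. A refusal shows that this element cannot afford much company. Finally, Stage~3 looks for a solution made of heavy elements only.

Stage~3 uses the following procedure. Its inputs are a set $X\subseteq A$ and a deterministic rule $B$ that maps each subset of $X$ to an independent subset of it.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{$\DESC(X,B)$:
\begin{enumerate}
\item Set $\lambda=w_\tau$ and $R=\emptyset$. Offer $w_e/\lambda$ to every $e\in X$.
\item Replace $R$ by the heavier of $R\cap A$ and $B(X\cap A)$. If $w(R)\le\lambda$, return $R$.
\item Push $\lambda$ toward $w(R)$ on $X\cap A$, with $\pi_e(\lambda)=w_e/\lambda$. Go to step 2.
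\end{enumerate}}}
\medskip

\begin{algorithm}[htbp]
\DontPrintSemicolon
$V=\frac{10}{13}w_\tau$,\quad $S=\emptyset$,\quad $\ell=0$,\quad $g=1$\;
\tcp{Stage 1}
\While{$g\le n$ and $w_g\le\frac23V$}{
  Set $U=V$ and offer $w_g/U$ to $g$\label{l:first}\;
  \If{$g\in A$}{
    \While{$V<U+w_g/\alpha$ and $w_g+r(T)>V$, where $T=\BUN(g,A\cap[g-1])$,}{
      \lIf{$\ell\notin\{0,g\}$}{offer $w_\ell/(V+3w_\ell)$ to $\ell$}
      \lElse{push $V$ toward $\min\{U+w_g/\alpha,\ w_g+r(T)\}$ on $A\cap[g-1]$, with $\pi_e(V)=w_e/(3V-2U+3w_e)$}
      $S=\{g\}\cup\trim(T\cap A,\,V-w_g)$,\quad $\ell=g$\;
    }
    \lIf{$\ell\ne g$}{offer $w_g/(V+3w_g)$ to $g$}
  }
  $g=g+1$\;
}
\tcp{Stage 2}
$H=E\setminus[g-1]$,\quad $Y=\frac{13}{10}V$\;
\eIf{$Y=w_\tau$}{$S=\{\tau\}$\;}{
  Set $P=A\setminus(H\cup S)$ and $\lambda=\frac{10}{3}V$, and offer $w_e/\lambda$ to every $e\in P$\;
  $Q=\{g\in H: w_g+r(\BUN(g,P\cap A))>Y\}$\label{l:Q}\;
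  \While{$Q\ne\emptyset$}{
    Set $T_g=\BUN(g,P\cap A)$ for every $g\in Q$\;
    Push $\lambda$ toward $\infty$ on $P\cap A$, with $\pi_e(\lambda)=w_e/\lambda$\;
    \ForEach{$g\in Q$ such that $\lambda=\infty$ or $w_g+r(\BUN(g,P\cap A))\le Y$}{
      $T=\trim(T_g\cap A,\,Y-w_g)$,\quad $Q=Q\setminus\{g\}$\;
      Offer $1-w(T)/\lambda$ to $g$\label{l:heavy}\;
      \lIf{$g\in A$}{set $S=\{g\}\cup T$ and go to Stage 3}
    }
  }
}
\tcp{Stage 3}
$R=\DESC((H\cap A)\setminus S,\,B)$, where $B(X)$ is a heaviest member of $\F(X)$\;
Select the heavier of $S$ and $R$, and pay each winner $e$ the price $p_e$\;
\caption{A budget feasible mechanism with ratio $\alpha+1$ for $\alpha\geq13$}
\label{m:main}
\end{algorithm}

\begin{theorem}\label{t:main}
Let $\alpha\ge13$. Mechanism~\ref{m:main} is deterministic, individually rational, truthful, budget feasible and $(\alpha+1)$-competitive. It runs in polynomial time and makes $O(n^3)$ calls to the blackbox, each contracting at most two elements.
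\end{theorem}

\subsection{Approximation}
We first record what bundles and $\DESC$ guarantee. Then we analyze Stages~1 and~2. The proof ends with two cases, according to whether the winners weigh at least $Y$.

\begin{lemma}\label{l:bun}
Let $X\subseteq[g-1]$, and let $\mu\geq0$ bound the weights in $X$. If $L\subseteq X$ and $L\cup\{g\}\in\I$, then $w(L)\le\mu+\alpha\cdot r(\BUN(g,X))$.
\end{lemma}
\begin{proof}
Assume $L\ne\emptyset$. Let $h=\max L$ and $J=\APX(\{g,h\},X\cap[h-1])$. Then $w(L)\le w_h+\alpha w(J)$, and $w(J)=r(\{h\}\cup J)\le r(\BUN(g,X))$.
\qed\end{proof}

\begin{lemma}\label{l:desc}
$\DESC(X,B)$ stops after at most $|X|+1$ pushes. At that point $R\subseteq X\cap A$ is independent, $p(R)\le1$ and $w(R)\ge w(B(X\cap A))$. Moreover, every $e\in X\setminus A$ satisfies $w_e\le(w(R)+w_\tau)\,d_e$.
\end{lemma}
\begin{proof}
If a push removes nobody, it ends with $\lambda=w(R)$ and the procedure returns in the next step. On return, $p(R)\le w(R)/\lambda\le1$, and step~2 gives $w(R)\ge w(B(X\cap A))$. Every element that has left satisfies $w_e\le\lambda d_e$, so it remains to show $\lambda\le w(R)+w_\tau$. This is clear if there was no push. Otherwise let $R'$ be the set used in the last push. That push removed at most one element, so $\lambda\le w(R')\le w(R'\cap A)+w_\tau\le w(R)+w_\tau$.
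\qed\end{proof}

We call the iteration of Stage~1 that admits $g$ \emph{round $g$}. The next lemma also shows that the pushes and trims of this stage are well defined.

\begin{lemma}\label{l:inv}
The following hold after round $g$.
\begin{enumerate}
\item[(a)] Either $\ell=0$, $S=\emptyset$ and $V=\frac{10}{13}w_\tau$, or $S$ is an independent set with $\ell\in S\subseteq A\cap[g]$, $w(S)\ge V$ and $p(S)\le1$.
\item[(b)] Every $e\in A\cap[g]$ other than $\ell$ has $p_e\le w_e/(V+3w_e)$.
\item[(c)] Every $e\notin A$ has $w_e\le(V+\frac72w_g)\,d_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) and (b) by induction. They hold initially, with $g=0$. If round $g$ has no iteration of the inner loop, then $V$, $S$ and $\ell$ do not change and only $g$ receives offers. It either leaves or ends with a price as in (b).

Now suppose that the inner loop is entered. We claim that after each of its iterations
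\begin{equation}\label{eq:price}
p_e\le\pi_e(V)=\frac{w_e}{3V-2U+3w_e}\qquad\text{for all }e\in A\cap[g-1].
\end{equation}
Before the first iteration $V=U$, so by (b) only $\ell$ can violate~\eqref{eq:price}. If $\ell\ne0$, the first iteration repairs this by its offer to $\ell$. All other iterations are pushes, which start with~\eqref{eq:price} and preserve it. This proves the claim, and (b) follows because $V\ge U$ and the new leader is $g$.

An iteration removes at most one element and ends with $V\le w_g+r(T)$. Hence $w(T\cap A)\ge r(T)\ge V-w_g>0$, and $T'=\trim(T\cap A,V-w_g)$ exists. The set $S=\{g\}\cup T'$ is active and independent, and it weighs at least $V$. Let $\mu$ be the smallest weight in $T'$. By~\eqref{eq:trim} and~\eqref{eq:price},
\[
p(T')\le\frac{V-w_g+\mu}{3V-2U+3\mu}=\frac{(U-w_g)+(V-U+\mu)}{U+3(V-U+\mu)}\le\max\Big\{1-\frac{w_g}{U},\,\frac13\Big\}=1-\frac{w_g}{U},
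\]
where the last step uses $w_g\le\frac23U$. As $p_g=w_g/U$, we get $p(S)\le1$. This proves (a).

For (c), let $e$ leave in round $g'\le g$, so that $e\le g'$. With the values of $U$ and $V$ at that time, $d_e$ is at least one of
\[
\frac{w_e}{U},\qquad\frac{w_e}{V+3w_e},\qquad\frac{w_e}{V+2(V-U)+3w_e}.
\]
Since $0\le V-U\le w_{g'}/\alpha\le w_g/4$, each denominator is at most $V+\frac72w_g$. Finally, $V$ never decreases.
\qed\end{proof}

\begin{lemma}\label{l:light}
After round $g$, every feasible $O\subseteq[g]$ satisfies $w(O)\le(\alpha+d(O))\,V$.
\end{lemma}
\begin{proof}
We use induction, the case $g=0$ being trivial. Let $O'=O\setminus\{g\}$. By induction $w(O')\le(\alpha+d(O'))U$, and $U\le V$. This proves the claim if $g\notin O$. It also does so if $g$ left in Line~\ref{l:first}, because then $w_g<d_gU$, and if $V=U+w_g/\alpha$, because then $w_g=\alpha(V-U)$.

In the remaining case $g\in O$ and the inner loop stopped with $r(\BUN(g,A\cap[g-1]))\le V-w_g$. We bound $O'\cap A$ by Lemma~\ref{l:bun} and $O'\setminus A$ by Lemma~\ref{l:inv}(c). As $d(O)\le1$,
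\[
w(O)\le w_g+\big(w_g+\alpha(V-w_g)\big)+\big(V+\tfrac72w_g\big)d(O)\le(\alpha+d(O))V-\big(\alpha-\tfrac{11}2\big)w_g .
\]
Since $\alpha\ge\frac{11}{2}$, the claim follows.
\qed\end{proof}

From now on $V$ denotes its final value. The elements of $H$ are \emph{heavy} and the others are \emph{light}. Light elements weigh at most $\frac23V$. Heavy elements weigh more than $\frac23V$ and at most $w_\tau\le Y$, and they enter Stage~2 active and with price $1$. By Lemma~\ref{l:inv}(c),
\begin{equation}\label{eq:left}
w_e\le\tfrac{10}3V d_e\qquad\text{for every $e$ that left in Stage 1.}
\end{equation}
We say that Stage~2 \emph{succeeds} if it assigns a set to $S$.

\begin{lemma}\label{l:two}
Stage~2 makes at most $n+1$ pushes. In Line~\ref{l:heavy} the set $T$ is well defined, $Y\le w_g+w(T)<Y+\frac23V$, and the offer exceeds $\frac12$. At the end of the mechanism $S$ is active and independent, contains at most one heavy element, and satisfies $p(S)\le1$ and $w(S)\ge V$. If Stage~2 succeeds, then $w(S)\ge Y$.
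\end{lemma}
\begin{proof}
If $Y=w_\tau$, then $\tau$ is heavy and $S=\{\tau\}$ has all the properties. So let $Y>w_\tau$. Then $V$ has increased, and the second alternative of Lemma~\ref{l:inv}(a) holds at the end of Stage~1.

A push that removes nobody sets $\lambda=\infty$. The next offer is then $1$ and is accepted. This bounds the number of pushes. Before each push, every $g\in Q$ has $w_g+r(T_g)>Y$. After it, therefore, $w(T_g\cap A)>Y-w_g>0$. So $T$ exists, and the bounds on $w_g+w(T)$ follow from~\eqref{eq:trim}. In particular $w(T)<Y$, so the offer exceeds $1-\frac{13}{10}\cdot\frac3{10}>\frac12$.

If the offer is accepted, then $p(T)\le w(T)/\lambda$ gives $p(\{g\}\cup T)\le1$. If no offer is accepted, $S$ is the set from Stage~1, whose elements Stage~2 has not touched. Stage~3 does not touch $S$ in either case.
\qed\end{proof}

Let $Z=\max\{w(S),w(R)\}$ be the weight of the winners, so $Z\ge V$. Fix a feasible set $O$. With $A$ the final active set, put $O_H=(O\cap H\cap A)\setminus S$. A heavy element that leaves in Stage~2 has $d_e>\frac12$ and $w_e\le Y$. One that leaves in Stage~3 has $w_e\le(Z+Y)d_e$, by Lemma~\ref{l:desc}. Hence
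\begin{equation}\label{eq:heavyleft}
w_e\le(Y+\max\{Y,Z\})\,d_e\qquad\text{for every }e\in H\setminus A .
\end{equation}
If $|O_H|\ge2$, let $C$ consist of its two highest-numbered elements. Then $w(C)>\frac43V$. By Lemma~\ref{l:desc}, $R$ is at least as heavy as the member of $\F((H\cap A)\setminus S)$ built from $C$. So in this case
\begin{equation}\label{eq:pair}
Z\ge w(C)>\tfrac43V\qquad\text{and}\qquad w(O_H)\le w(C)+\alpha(Z-w(C))\le\alpha Z-\tfrac43(\alpha-1)V .
\end{equation}

\begin{lemma}
If $Z\ge Y$, then $w(O)\le(\alpha+1)Z$.
\end{lemma}
\begin{proof}
The light part of $O$ weighs at most $\alpha V+V d(O\setminus H)$, by Lemma~\ref{l:light}. The heavy elements of $O$ that left weigh at most $(Y+Z)\,d(O\cap H)$, by~\eqref{eq:heavyleft}. The set $O\cap H\cap S$ has at most one element, and so weighs at most $Y$. Since $V\le Y+Z$ and $d(O)\le1$,
\[
w(O)\le\alpha V+2Y+Z+w(O_H).
\]
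If $|O_H|\le1$, then $w(O_H)\le Y$, and $\alpha\ge13$ gives
\[
w(O)\le\big(\tfrac{10}{13}\alpha+3\big)Y+Z\le\alpha Y+Z\le(\alpha+1)Z .
\]
If $|O_H|\ge2$, then~\eqref{eq:pair} gives
\[
w(O)\le(\alpha+1)Z+\big(\alpha+\tfrac{13}5-\tfrac43(\alpha-1)\big)V=(\alpha+1)Z-\tfrac{5\alpha-59}{15}\,V ,
\]
and $5\alpha>59$.
\qed\end{proof}

\begin{lemma}
If $Z<Y$, then $w(O)\le(\alpha+1)Z$.
\end{lemma}
\begin{proof}
If $O$ has no heavy element, Lemma~\ref{l:light} applies. Otherwise $g=\max O$ is heavy. Since $Z<Y<\frac43V$, \eqref{eq:pair} shows that $|O_H|\le1$, and hence $w(O_H)\le w_g$.

Stage~2 did not succeed. Thus $Y>w_\tau$, and every element that entered $Q$ refused an offer in Line~\ref{l:heavy} at a finite value of $\lambda$. If $g$ entered $Q$, consider the moment of its offer. If not, consider the moment when Line~\ref{l:Q} was executed. Let $\lambda^*$ and $P^*$ be the values of $\lambda$ and $P\cap A$ at that moment. In both cases $w_g+r(\BUN(g,P^*))\le Y$, so Lemma~\ref{l:bun} gives
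\[
w(O\cap P^*)\le\tfrac23V+\alpha(Y-w_g).
\]

Let $D=O\setminus(S\cup P^*\cup O_H)$. It consists of light elements that had left by that moment and heavy elements that left at some time. By~\eqref{eq:left}, the prices of Stage~2, and~\eqref{eq:heavyleft} with $2Y\le\frac{10}3V\le\lambda^*$, every $e\in D$ has $w_e\le\lambda^*d_e$. We claim that $w(D)\le\frac{10}3V$. If $g$ did not enter $Q$, this holds because $\lambda^*=\frac{10}3V$ and $d(D)\le1$. Otherwise $g\in D$ and $d_g>1-w(T)/\lambda^*$, where $T$ is the set used in its offer. By Lemma~\ref{l:two},
\[
w(D)\le w_g+\lambda^*(1-d_g)<w_g+w(T)<Y+\tfrac23V<\tfrac{10}3V .
\]

We add the bounds for $O\cap S$, $O\cap P^*$, $O_H$ and $D$, and use $w_g>\frac23V$:
\[
w(O)\le Z+\tfrac23V+\alpha(Y-w_g)+w_g+\tfrac{10}3V\le Z+\big(\tfrac{14}3+\tfrac{19}{30}\alpha\big)V .
\]
The coefficient of $V$ is at most $\alpha$ because $\alpha\ge13>\frac{140}{11}$. As $V\le Z$, the lemma follows.
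\qed\end{proof}

\subsection{Truthfulness}
Mechanism~\ref{m:main} is a descending auction. The following fact is standard for clock auctions~\cite{MS}, and we check it for our two operations.

\begin{lemma}\label{l:truth}
Every descending auction is truthful.
\end{lemma}
\begin{proof}
Fix $e$ and the declarations of the others. In the \emph{reference run}, where $d_e=0$, the element $e$ never leaves. An operation in which $e$ does not leave has the same effect as it has for $d_e=0$. So the run for any $d_e$ agrees with the reference run until $e$ leaves. If $e$ loses in the reference run, it therefore loses with every declaration.

Otherwise let $x$ be its payment in the reference run. With any declaration, $e$ either leaves or wins at price $x$. If $d_e>x$ it leaves, since active elements have $d_e\le p_e$. Conversely, suppose that $e$ leaves. If it refuses an offer, that offer is also made in the reference run, so $d_e>x$. If it leaves in a push, the same push stops at some $t\ge t_e$ in the reference run, so $d_e=\pi_e(t_e)\ge\pi_e(t)\ge x$. Thus $e$ wins at price $x$ if $d_e<x$ and loses if $d_e>x$. Declaring $c_e$ gives utility $\max\{x-c_e,0\}$, which is the largest possible.
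\qed\end{proof}

\subsection{Individual Rationality}
The winners of a descending auction are active. Each of them is therefore paid $p_e\ge d_e$.

\subsection{Budget Feasibility}
The total payment is $p(S)$ or $p(R)$. These are at most $1$ by Lemmas~\ref{l:two} and~\ref{l:desc}.

\subsection{Running Time and Remarks}
In Stage~1, a push that removes nobody ends the inner loop. So each round has at most two inner iterations without a removal, and there are $O(n)$ inner iterations in total. Stages~2 and~3 also have $O(n)$ iterations. Each iteration makes $O(n^2)$ calls to the blackbox. For rational data and rational $\alpha$, all numbers have polynomial length, since each new value of $V$ is an affine function of $U$ whose coefficients are computed directly from the input. This completes the proof of Theorem~\ref{t:main}.

We do not claim that $13$ is the right threshold, but some threshold is necessary. The lower bound of $1+\sqrt2$ in~\cite{CGL} holds for $\I=2^E$. Hence no deterministic truthful, individually rational and budget feasible mechanism has ratio $\alpha+1$ when $\alpha<\sqrt2$.

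\section{Mechanisms for Every $\alpha$}\label{sec:all}
For small $\alpha$, a single price per unit of weight already makes the loss additive. Mechanism~\ref{m:all} lowers this price only while it holds a set that would still use up the budget after losing an element. We write $\pre(T)$ for the longest prefix of $T$ of weight at most $\lambda$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
Set $\lambda=w_\tau$ and $R=\{\tau\}$, and offer $w_e/\lambda$ to every $e\in E$\;
\While{some $T\in\F(A)$ has $r(T)>\lambda$}{
  Let $R$ be a member of $\F(A)$ of largest robust weight\;
  Push $\lambda$ toward $r(R)$ on $A$, with $\pi_e(\lambda)=w_e/\lambda$\;
}
Select the heaviest set among $\pre(R\cap A)$ and the sets $\pre(T)$ and $T\setminus\{\max T\}$ for nonempty $T\in\F(A)$\;
Pay each winner $e$ the price $p_e$\;
\caption{A budget feasible mechanism with ratio $\max\{4,\alpha+2\}$}
\label{m:all}
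\end{algorithm}

\begin{theorem}\label{t:all}
For every $\alpha\ge1$ there are deterministic, polynomial time, individually rational, truthful and budget feasible mechanisms with ratio
\begin{enumerate}
\item[(a)] $\max\{4,\alpha+2\}$, using calls that contract at most two elements;
\item[(b)] $\alpha+3$, using only calls of the form $\APX(\emptyset,X)$.
\end{enumerate}
\end{theorem}
Both mechanisms are descending auctions, so they are truthful and individually rational.

\subsection{Obtaining Ratio $\max\{4,\alpha+2\}$}
\begin{proof}[of Theorem~\ref{t:all}(a)]
In Mechanism~\ref{m:all}, a push that removes nobody ends the loop, so there are at most $n+1$ pushes. At the end, every set considered for selection is active and independent and weighs at most $\lambda$. The payments therefore sum to at most $1$.

Let $Z$ be the weight of the winners. Every active $e$ is the highest-numbered element of a member of $\F(A)$ and has $w_e\le\lambda$, so $Z\ge w_e$. Next, $w(R\cap A)\ge\lambda$. This holds initially, and after a push we have $w(R\cap A)\ge r(R)\ge\lambda$. So either $\pre(R\cap A)$ weighs exactly $\lambda$, or it is nonempty and its weight exceeds $\lambda$ once we add the next element, which is no heavier than the prefix itself. In both cases $\lambda\le2Z$.

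Let $O$ be feasible. Every element that left has $w_e\le\lambda d_e$, so $w(O\setminus A)\le\lambda$. If $|O\cap A|\le1$, then $w(O)\le3Z$. Otherwise let $g>h$ be the two highest-numbered elements of $O\cap A$. Put $J=\APX(\{g,h\},A\cap[h-1])$ and $T=\{g,h\}\cup J\in\F(A)$. Then
\[
w(O)\le w_g+w_h+\alpha w(J)+\lambda .
\]
If $w(T)\le\lambda$, then $Z\ge w(T)$, and $w(O)\le\alpha Z+2Z$. If $w(T)>\lambda$, then $\pre(T)$ contains $g$ and weighs more than $\lambda-w_h$, so $\lambda\le Z+w_h$. Also $Z\ge w(T\setminus\{g\})=w_h+w(J)$. Hence
\[
w(O)\le Z+w_h+\alpha(Z-w_h)+Z+w_h=(\alpha+2)Z+(2-\alpha)w_h .
\]
As $0<w_h\le Z$, this is at most $\max\{4,\alpha+2\}\,Z$.
\qed\end{proof}

\subsection{Avoiding Contractions}
\begin{proof}[of Theorem~\ref{t:all}(b)]
Compute $R=\DESC(E\setminus\{\tau\},B)$ with $B(X)=\APX(\emptyset,X)$. Select the heavier of $R$ and $\{\tau\}$ and pay the current prices. By Lemma~\ref{l:desc}, this takes polynomial time and is budget feasible. Split a feasible set $O$ into $O\cap\{\tau\}$, its other active elements, and its elements that left. The same lemma gives
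\[
w(O)\le w_\tau+\alpha w(R)+(w(R)+w_\tau)\le(\alpha+3)\max\{w(R),w_\tau\},
\]
which is the claimed ratio.
\qed\end{proof}
The essential difference from~\cite{ABM,LMSZ} is that $\DESC$ remembers what is left of its previous set. One departure then lowers the weight of the current set by at most $w_\tau$, however the blackbox reacts to it.

\section{Applications}\label{sec:app}
Theorems~\ref{t:main} and~\ref{t:all} apply to any class of independence systems that is closed under deletion and contraction. We give three examples with classical blackboxes, for fixed $k$ and $\varepsilon>0$. Any better deterministic algorithm for the class can be substituted.

\medskip\noindent{\bf Matroid Intersection.}
Lee, Sviridenko and Vondr\'ak~\cite{LSV} gave a polynomial time $(k-1+\varepsilon)$-approximation for the maximum-weight common independent set of $k\ge2$ matroids. We obtain ratio $k+1+\varepsilon$ for $k\ge3$ and ratio $k+\varepsilon$ for $k\ge14$. With the same blackbox, the deterministic reductions of~\cite{LMSZ} and~\cite{ABM} give $3k-2+\varepsilon$ and $2k+\varepsilon$.

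\medskip\noindent{\bf Set Packing.}
Suppose that each seller needs exclusive use of at most $k$ resources. Contracting a seller amounts to deleting those who conflict with it. Berman's algorithm~\cite{Berman} has ratio $(k+1)/2+\varepsilon$. It yields ratio $(k+5)/2+\varepsilon$ for $k\ge3$ and ratio $(k+3)/2+\varepsilon$ for $k\ge25$. For three-dimensional matching this is $4+\varepsilon$, where the deterministic reduction of~\cite{ABM} gives $6+\varepsilon$ from the same blackbox.

\medskip\noindent{\bf Conflict Graphs.}
Suppose that the winners must be pairwise compatible and that each seller conflicts with at most $\Delta$ others. The greedy algorithm has ratio $\Delta$, so it yields a mechanism with ratio $\Delta+1$ for $\Delta\ge13$.

\section{A Matching Lower Bound}\label{sec:lower}
We now show that the budget alone forces ratio $\alpha+1$. The bound concerns reductions that work for all independence systems. It does not exclude better mechanisms that use the structure of a fixed number of matroids.

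\begin{theorem}\label{t:lower}
For every $\alpha\ge1$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ such that the following holds for infinitely many $n$. Consider a randomized algorithm that knows the costs, accesses an independence system on $n$ elements through at most $2^{\gamma n}$ queries to an $\alpha$-approximate blackbox, and always outputs a feasible set. The queries may use arbitrary contractions and nonnegative weights. Then, for some instance and some deterministic blackbox, the optimum exceeds $\alpha+1-\varepsilon$ times the expected weight of the output.
\end{theorem}
An individually rational and budget feasible mechanism outputs a feasible set, so the theorem applies to mechanisms.

\subsection{Model}
A query consists of disjoint sets $C,X\subseteq E$ and nonnegative weights $u$ that vanish outside $X$. If $C\notin\I$, the only valid answer is ``dependent''. Otherwise a valid answer is a set $J\subseteq X$ with $C\cup J\in\I$ whose $u$-weight is at least $1/\alpha$ times the maximum. Independence tests are a special case.

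Let $s\ge2$ and $t\ge1$ be integers, and put $v=st$ and $K=\lceil11\alpha s^3\rceil$. The ground set consists of two disjoint parts $E_0$ and $E_1$, each with $Kt$ elements. All elements have weight $1$. Those in $E_0$ cost $0$ and those in $E_1$ cost $1/v$. Define
\[
\I_0=\{S:|S\cap E_0|\le v+2t\text{ and }|S\cap E_1|\le2t\}\ \cup\ \{S:|S\cap E_0|\le2t\}.
\]
A feasible set of $\I_0$ has at most $v+4t$ elements. Choose $O_0\subseteq E_0$ of size $\lfloor\alpha v\rfloor-t$ and $O_1\subseteq E_1$ of size $v$, uniformly and independently. Let $O=O_0\cup O_1$ and $\I_O=\I_0\cup2^O$. The set $O$ is feasible in $\I_O$.

For each query we fix an exact answer with respect to $\I_0$ and call it the \emph{default answer}. The blackbox for $\I_O$ gives the default answer whenever it is valid for $\I_O$, and a fixed exact answer otherwise.

\subsection{Key Lemmas}
\begin{lemma}\label{l:prob}
For every fixed $W\subseteq E$ with $|W|\le2s^2t$, we have $\Pr[|O\cap W|>t]\le2^{-t}$.
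\end{lemma}
\begin{proof}
A fixed set of $t+1$ elements lies in $O$ with probability at most $(\alpha s/K)^{t+1}$. The set $W$ has at most $(2\mathrm{e}s^2)^{t+1}$ subsets of this size, and $2\mathrm{e}\alpha s^3/K\le\frac12$.
\qed\end{proof}

\begin{lemma}\label{l:default}
For every fixed query, the default answer is valid for $\I_O$ with probability at least $1-2^{-t}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:prob}, it suffices to find a set $W$ of size at most $2s^2t$, depending only on the query, such that the default answer is valid whenever $|O\cap W|\le t$.

If $|C|>t$, let $W$ consist of $t+1$ elements of $C$. When $|O\cap W|\le t$ we have $C\not\subseteq O$. Then $\I_0$ and $\I_O$ contain the same supersets of $C$, and the default answer is exact.

Now let $|C|\le t$, so that $C\in\I_0$. Sort each $E_i\setminus C$ by nonincreasing $u$, and let $F_i$ be its first $t$ elements. Let $G_0$ be the next $v$ elements of $E_0\setminus C$, and let $G_1$ be the next $sv$ elements of $E_1\setminus C$. Put $F=F_0\cup F_1$ and $W=F\cup G_0\cup G_1$. Then $|W|=(s^2+s+2)t\le2s^2t$. Both $C\cup F\cup G_0$ and $C\cup F\cup G_1$ belong to $\I_0$. As $u$ vanishes outside $X$, the $u$-weight $a$ of the default answer satisfies
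\[
a\ge u(F)+\max\{u(G_0),u(G_1)\}.
\]
Suppose that $|O\cap W|\le t$. Then $u(O_i\cap W)\le u(F_i)$ for $i=0,1$. Each element of $O_0\setminus(C\cup W)$ has $u$-weight at most $u(G_0)/v$, and each element of $O_1\setminus(C\cup W)$ has $u$-weight at most $u(G_1)/(sv)$. Since $|O_0|\le(\alpha-\frac1s)v$ and $|O_1|=v$,
\[
u(O\setminus C)\le u(F)+\big(\alpha-\tfrac1s\big)u(G_0)+\tfrac1s\,u(G_1)\le\alpha a .
\]
Every set in $\I_O\setminus\I_0$ is contained in $O$, so the default answer is valid.
\qed\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[of Theorem~\ref{t:lower}]
Choose $s$ so large that $((\alpha+1)s-2)/(s+5)>\alpha+1-\varepsilon$, and let $\gamma=1/(4K)$. On $n=2Kt$ elements the algorithm makes at most $2^{t/2}$ queries.

Fix its random choices and run it on $\I_0$ with the default answers. The queries of this run do not depend on $O$, and its output weighs at most $(s+4)t$. By Lemma~\ref{l:default} and a union bound, the run on $\I_O$ is identical with probability at least $1-2^{-t/2}$. Averaged over $O$ and the random choices, the output on $\I_O$ therefore weighs at most
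\[
(s+4)t+2Kt\cdot2^{-t/2}\le(s+5)t
\]
for all large $t$. So for some fixed $O$ the expected weight is at most $(s+5)t$. The optimum of that instance is at least $|O|\ge((\alpha+1)s-2)t$, and the theorem follows from the choice of $s$.
\qed\end{proof}

\end{document}
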